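# Detection boundaries for goodness-of-fit tests of Brown–Resnick random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little contamination can be detected in one realization of a Brown–Resnick field with power variogram and unit Fréchet margins, observed at $N$ sites of the square lattice. Under the alternative, a second max-stable field takes over a fraction $\varepsilon$ of the sites. If this field is a finite max-moving average, i.i.d. noise, or a Brown–Resnick field with other parameters, the critical fraction is $N^{-1+o(1)}$, far below the parametric rate. We obtain the exact order of $N\varepsilon$ in the first case, the exact asymptotics of $\log(N\varepsilon)$ in the second, and the exact power of $\log N$ governing $\log(N\varepsilon)$ in the third. For $\varepsilon\le1/\log N$, a single test attains these boundaries without knowing the null parameters or the contaminant. In contrast, in the threshold range for which it was developed, the Grenander–Rosenblatt statistic of the extremal periodogram is asymptotically unaffected by fractions below $N^{-1/3}(\log N)^{-2}$.

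## 1 Introduction

Max-stable random fields are the standard models for spatial maxima, and the Brown–Resnick field of Kabluchko et al. (2009) is among the most widely used. Few tests can assess a random field model from one realization. Kaiser et al. (2012) treat Markov random fields. For max-stable fields, Niu et al. (2025) propose a Grenander–Rosenblatt test. It builds on the spatial extremogram (Cho et al., 2016), the extremal integrated periodogram (Mikosch and Zhao, 2015) and Whittle estimation (Damek et al., 2023). Their theory concerns the null distribution. It leaves open how small a departure can be detected, by that test or by any other.

We study this question for departures in which a few storms come from a different mechanism. The field $X$ is observed on $\Lambda=\{1,\dots,n\}^2$, and $N=n^2$. Write $\mathrm{BR}(c,\alpha)$ for the Brown–Resnick field with unit Fréchet margins and semivariogram $c|h|^\alpha$, where $c>0$ and $0<\alpha<2$. The hypotheses are:

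- $H_0$: $X$ is a $\mathrm{BR}(c,\alpha)$ field for some unknown $(c,\alpha)$.
- $H_1$: $X=\max\{(1-\varepsilon_n)X^{(0)},\ \varepsilon_nX^{(1)}\}$, where $X^{(0)}$ is a $\mathrm{BR}(c,\alpha)$ field and the *contaminant* $X^{(1)}$ is an independent stationary max-stable field with unit Fréchet margins.

Under $H_1$ the field is still max-stable and has the same margins. The expected number of sites whose value comes from the contaminant is $N\varepsilon_n$.

The extremogram moves by $O(\varepsilon_n)$. Limit theory for averages over sites, such as the results above or those of Oesting and Rapp (2023), therefore suggests a critical fraction of at least $N^{-1/2}$. For three standard kinds of contaminant, we show that $N^{o(1)}$ contaminated sites are enough:

- For a finite max-moving average with at least two positive weights, the boundary is $N\varepsilon_n\asymp1$.
- For i.i.d. noise, it is $\log(N\varepsilon_n)\sim\sigma_*\sqrt{2\log N}$, where $\sigma_*$ is a kriging standard deviation.
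- For $\mathrm{BR}(c_1,\beta)$ with $(c_1,\beta)\ne(c,\alpha)$, it is
$$
\log(N\varepsilon_n)=(\log N)^{\rho+o(1)},\qquad \rho=\frac{\beta}{\max(2,\,2\beta-\alpha)}<1 .
$$

Below these boundaries every test fails, including the likelihood ratio test with all parameters known. Above them, and for $\varepsilon_n\le1/\log N$, one explicit test succeeds. It uses no likelihood, simulation or bootstrap.

The exponent $\rho$ has a heuristic explanation. The largest foreign storm has logarithmic height about $u=\log(N\varepsilon_n)$, and it is visible at about $u^{2/\beta}$ sites. A null storm pays a cost of order $u^{2/\beta}$ in log-probability to copy its texture, and a cost of order $u^{2-\alpha/\beta}$ to copy its steepness. The foreign storm stands out once either cost exceeds $\log N$. The main obstacle to a proof is that individual storms are not observed, so many overlapping null storms might together imitate a foreign one.

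Detection boundaries for sparse mixtures of independent observations go back to Ingster (1997) and Donoho and Jin (2004); see Cai and Wu (2014) for general null laws. For Gaussian data, Hall and Jin (2010) exploit correlation to detect sparse spikes, and Arias-Castro et al. (2018) detect patches of anomalous texture. Max-mixtures were used for spatial extremes by Wadsworth and Tawn (2012). The preprint arXiv:2612.13223 gives a detection boundary for mixtures of tail shapes. We know of no earlier detection boundary for contamination of a max-stable field.

Our test borrows three devices: the law of the extremal function at a site (Dombry et al., 2016), quadratic variations of second differences (Istas and Lang, 1997; see Robert, 2020, for power variations of Brown–Resnick processes), and the exact ratios produced by max-linear models (Davis and Resnick, 1989).

Section 2 defines the test, and Section 3 gives its size and power. Section 4 contains the lower bounds and the comparison with the extremal periodogram. Section 5 discusses examples and limitations. All proofs are in the Supplementary Material.

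## 2 Methodology: the goodness-of-fit test

### 2.1 Storm representation of a max-stable random field

A stationary max-stable field with unit Fréchet margins can be written as $\log X_t=\max_i\phi_i(t)$ (de Haan, 1984). The *storms* $\phi_i:\mathbb Z^2\to[-\infty,\infty)$ form a Poisson process with a shift-invariant intensity $\mu$. There is a random field $G$ with $G_0=0$ such that, for every site $t$, the restriction of $\mu$ to $\{\phi(t)>-\infty\}$ is the image of $e^{-y}\,dy\otimes\mathbb P$ under
$$
\phi=y+G(\cdot-t),\qquad y\in\mathbb R. \tag{1}
$$
In particular,
$$
\mu(\phi(t)>v)=e^{-v},\qquad \mu(\phi(t)>v,\ \phi(t+h)>v)=e^{-v}\gamma(h),
$$
where $\gamma$ is the extremogram.

For $\mathrm{BR}(c,\alpha)$ we have $G=W-\delta$. Here $\delta(h)=c|h|^\alpha$, and $W$ is a centred Gaussian field with $W_0=0$ and $\operatorname{var}(W_t-W_s)=2\delta(t-s)$. With $\Phi$ the standard normal distribution function,
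$$
\gamma(h)=2-2\Phi\big(\sqrt{\delta(h)/2}\big)\le e^{-\delta(h)/4}.
$$

From now on $\mu,G,\gamma,W,\delta$ refer to the null field, and $\mu_1,G^{(1)},\gamma_1,W^{(1)},\delta_1$ refer to the contaminant. Under $H_1$ the storms have intensity $(1-\varepsilon_n)\mu+\varepsilon_n\mu_1$.

### 2.2 Test statistics and the test procedure

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and put $\ell=\log\log N$.

**Estimation.** For $k=1,2$, let $\hat p_k$ be the fraction of pairs $\{t,t+k\mathbf e_1\}\subset\Lambda$ at which both values are at most $1$. Define $(\hat c,\hat\alpha)$ by
$$
\hat p_k=\exp\Big\{-2\Phi\Big(\sqrt{\hat c\,k^{\hat\alpha}/2}\Big)\Big\},\qquad k=1,2 .
$$
Set $(\hat c,\hat\alpha)=(1,1)$ if there is no solution in $(0,\infty)\times(0,2)$. A hat on any other quantity means evaluation at $(\hat c,\hat\alpha)$.

**Peaks.** For a finitely supported probability vector $\nu$ on $\mathbb Z^2\setminus\{0\}$, put
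$$
d(\nu)=\sum_s\nu_s\delta(s),\qquad 
\sigma^2(\nu)=\operatorname{var}\Big(\sum_s\nu_sW_s\Big)=2d(\nu)-\sum_{s,s'}\nu_s\nu_{s'}\delta(s-s').
$$
Let $\sigma_*=\inf_\nu\sigma(\nu)$. This is the kriging standard deviation when the weights must be nonnegative, and it is positive by Lemma 1.

Let $\mathcal N_n$ consist of the empirical distributions of at most $\ell$ points, repetitions allowed, from $\{s:0<|s|\le e^{\ell^2}\}$. Define
$$
Z_t(\nu)=\log X_t-\sum_s\nu_s\log X_{t+s}.
$$
The *peak test* rejects if
$$
Z_t(\nu)>2\hat d(\nu)+(1+1/\ell)\,\hat\sigma(\nu)\sqrt{2\log N} \tag{2}
$$
for some $t$ and $\nu\in\mathcal N_n$ that involve only sites of $\Lambda$.

**Texture.** Put
$$
b=\lceil\ell^4\rceil,\qquad L=\lceil e^{\sqrt\ell}\rceil,\qquad q=\lceil\sqrt{2\log N}\rceil,\qquad M=q^2 .
$$
For a function $x$ on the lattice, let $D_{k,j}x(s)=x(s+k\mathbf e_j)-2x(s)+x(s-k\mathbf e_j)$, and define
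$$
Q_k(x,t)=\Big(\frac1{2b+1}\sum_{|i|\le b}D_{k,1}x(t+i\mathbf e_1)^2\Big)^{1/2},\qquad 
A(x,t)=\max_{|i|\le b+2}|D_{1,1}x(t+i\mathbf e_1)| .
$$
For $k=1,2$ these depend only on the segment $S_t=\{t+i\mathbf e_1:|i|\le b+3\}$. The null value of the texture is given by
$$
\tau_k^2=\operatorname{var}(D_{k,1}W(0))=c\,k^\alpha(8-2^{\alpha+1}),
$$
and $(\tau_1,\tau_2)$ determines $(c,\alpha)$. A site $t$ with $S_t\subset\Lambda$ is *flagged* if the following three conditions hold:

- $\log X\ge2\ell$ on $S_t$;
- $A(\log X,t)\le\ell$;
- $|Q_k(\log X,t)-\hat\tau_k|>2/\ell$ for some $k\in\{1,2\}$.

The *texture test* rejects if all $M$ sites of some translate of $L\{1,\dots,q\}^2$ are flagged.

**Ratios.** The *ratio test* rejects if $X_{t+h}/X_t=X_{t'+h}/X_{t'}$ for some $t\ne t'$ and $0<|h|\le\ell$, with all sites in $\Lambda$.

We reject $H_0$ if at least one of the three tests rejects. The procedure needs $N^{1+o(1)}$ arithmetic operations and comparisons.

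## 3 Asymptotic size and power of the test

All limits are taken as $n\to\infty$, with the null parameters and the contaminant fixed.

**Theorem 1.** *For every $c>0$ and $0<\alpha<2$, the rejection probability under $\mathrm{BR}(c,\alpha)$ tends to zero.*

The central estimate concerns the texture test. For an array of $M$ segments, the chance that the maximum of the null storms shows a wrong texture on every segment is $O(e^{-M})$. No bound on the number of overlapping storms is imposed.

**Assumption 1.** *The field satisfies $H_1$ with $\varepsilon_n\le1/\log N$.*

This restriction keeps $(\hat c,\hat\alpha)$ close to $(c,\alpha)$. The boundaries lie far below it.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\eta>0$. The rejection probability tends to one in each of the following cases.*

*(a) $X^{(1)}_t=\max_sw(s)Z_{t-s}$, where $(Z_s)$ is i.i.d. unit Fréchet and $w$ is a finitely supported probability vector with at least two positive entries, and $N\varepsilon_n\to\infty$.*

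*(b) $X^{(1)}$ is i.i.d., and $\log(N\varepsilon_n)\ge(1+\eta)\sigma_*\sqrt{2\log N}$.*

*(c) $\gamma_1(h)\le C_1\exp(-a_1|h|^\beta)$ for some $\beta>\alpha$ and $a_1,C_1>0$, and $\log(N\varepsilon_n)\ge C_*(\log N)^{\beta/(2\beta-\alpha)}$. Here $C_*$ depends only on $c,\alpha,a_1,\beta$.*

*(d) $X^{(1)}$ is $\mathrm{BR}(c_1,\beta)$ with $0<\beta<2$ and $(c_1,\beta)\neq(c,\alpha)$, and $\log(N\varepsilon_n)\ge(\log N)^{\beta/2+\eta}$.*

Part (c) is nonparametric. It covers every contaminant whose extremogram decays with a larger exponent than that of the null, including all those of finite range.

## 4 The detection boundary

### 4.1 Lower bounds for all tests

Let $\mathrm{TV}_n$ be the total variation distance between the laws of $(X_t)_{t\in\Lambda}$ under $\mathrm{BR}(c,\alpha)$ and under $H_1$ with the same $(c,\alpha)$. If $\mathrm{TV}_n\to0$, the power of every test minus its size tends to zero.

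**Theorem 3.** *Let $0<\eta<1$. Then $\mathrm{TV}_n\to0$ in each of the following cases.*

*(a) The contaminant is arbitrary, and $N\varepsilon_n\to0$.*

*(b) $X^{(1)}$ is i.i.d., and $\log(N\varepsilon_n)\le(1-\eta)\sigma_*\sqrt{2\log N}$.*

*(c) $X^{(1)}$ is $\mathrm{BR}(c_1,\beta)$ with $0<\beta<2$, and $\log(N\varepsilon_n)\le a_*(\log N)^\rho$. Here $\rho=\beta/\max(2,2\beta-\alpha)$, and $a_*>0$ depends only on $c,\alpha,c_1,\beta$.*

Theorems 2 and 3 give the following table, in which $u_n=\log(N\varepsilon_n)$. The last column is under Assumption 1, and in the last two rows $(c_1,\beta)\ne(c,\alpha)$.

| Contaminant | Every test fails if | The test of Section 2 succeeds if |
|---|---|---|
| Max-moving average as in Theorem 2(a) | $u_n\to-\infty$ | $u_n\to\infty$ |
| I.i.d. noise | $u_n\le(1-\eta)\sigma_*\sqrt{2\log N}$ | $u_n\ge(1+\eta)\sigma_*\sqrt{2\log N}$ |
| $\mathrm{BR}(c_1,\beta)$, $\beta<1+\alpha/2$ | $u_n\le a_*(\log N)^{\beta/2}$ | $u_n\ge(\log N)^{\beta/2+\eta}$ |
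| $\mathrm{BR}(c_1,\beta)$, $\beta\ge1+\alpha/2$ | $u_n\le a_*(\log N)^{\beta/(2\beta-\alpha)}$ | $u_n\ge C_*(\log N)^{\beta/(2\beta-\alpha)}$ |

At $\beta=1+\alpha/2$, the steepness of a foreign storm replaces its texture as the feature that reveals it.

### 4.2 Comparison with the extremal integrated periodogram

Let $m=m_n\ge2$, let $a_m$ be the $(1-1/m)$-quantile of the margins, and put $I_t=\mathbf 1(X_t>a_m)-1/m$. With constant weight function, the statistic of Niu et al. (2025) is
$$
T_n=\sqrt{N/m}\,\max_{j\in\Lambda}\big|J(j)-\mathbb E_0J(j)\big|,\qquad 
J(j)=\sum_{|h|_\infty<n}\psi_h(j)\,\frac mN\sum_{t,\,t+h\in\Lambda}I_tI_{t+h}.
$$
Here $\psi_h(j)=(4\pi^2/N)\sum_{i_1=1}^{j_1}\sum_{i_2=1}^{j_2}\cos(2\pi h^\top i/n)$, and $\mathbb E_0$ is expectation under $\mathrm{BR}(c,\alpha)$.

**Theorem 4.** *For every contaminant, the null and alternative fields can be coupled so that the corresponding statistics $T_n$ and $T_n'$ satisfy*
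$$
\mathbb E|T_n-T_n'|\le C\varepsilon_n\sqrt{N/m_n}\,(\log N)^2,
$$
*where $C$ is an absolute constant.*

The assumptions of Niu et al. (2025) imply $m_n/N^{1/3}\to\infty$. In that range, a contamination with $\varepsilon_n\le N^{-1/3}(\log N)^{-2}$ leaves any limit law of $T_n$ unchanged. For the contaminants in the table, such a contamination is detectable down to $N^{-1+o(1)}$.

## 5 Examples and limitations

**Example 1.** Niu et al. (2025) use max-moving averages with weights proportional to $\theta^{|s_1|+|s_2|}\mathbf 1(|s_1|+|s_2|\le5)$. As contaminants, these have boundary $\varepsilon_n\asymp1/N$. The ratio test that attains it relies on exact equalities. The peak test does not, and by Theorem 2(c) it succeeds once $u_n\ge(\log N)^{1/2+\eta}$.

**Example 2.** Suppose that both fields are Brown–Resnick with the same Hurst index $H=\alpha/2$ and different scales. However close the two fixed scales are, the boundary is $\varepsilon_n=N^{-1}\exp\{(\log N)^{H+o(1)}\}$.

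**Example 3.** Some condition on the contaminant is necessary. Let $X^{(1)}_t=Z$ for all $t$, with one Fréchet variable $Z$. Then $\mathrm{TV}_n\to0$ whenever $\varepsilon_n=o((N\log N)^{-1/2})$; see the remark after Lemma 5.

In the third row of the table we determine the exponent of $\log N$, but not the exact order of $u_n$. In the fourth row we determine the order but not the constant. The margins are assumed known throughout. The tuning sequences are chosen for the asymptotic theory, and we report no numerical study.

---

# SUPPLEMENTARY MATERIAL

Appendix A collects preliminary results. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorems 3 and 4. The positive constants $a$ and $C$ may depend on the two fields and may change from line to line. We write "w.h.p." for "with probability tending to one", and we take $n$ large.

## Appendix A. Preliminaries

### A.1 Quoted results

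**(F1)** Let $\Pi=\{\phi_i\}$ be a Poisson process with intensity $\mu$ (Last and Penrose, 2017).

- For $f\ge0$, the Mecke formula states that $\mathbb E\sum_if(\phi_i,\Pi\setminus\{\phi_i\})=\int\mathbb Ef(\phi,\Pi)\,\mu(d\phi)$.
- For $Y\ge0$, $\mathbb E\exp\sum_iY(\phi_i)=\exp\int(e^Y-1)\,d\mu$.
- For square-integrable $f(\Pi)$, the Poincaré inequality states that $\operatorname{var}f(\Pi)\le\int\mathbb E(f(\Pi\cup\{\phi\})-f(\Pi))^2\mu(d\phi)$.
- For finite intensities, the Kullback–Leibler divergence of the process with intensity $w\mu$ from $\Pi$ is $\int(w\log w-w+1)\,d\mu\le\int(w-1)^2d\mu$.

**(F2)** Let $U$ be a Gaussian vector whose covariance has operator norm at most $v$, and let $f$ be $\lambda$-Lipschitz. Then $\mathbb P(f(U)>\mathbb Ef(U)+x)\le\exp\{-x^2/(2v\lambda^2)\}$ for $x>0$ (Boucheron et al., 2013, Theorem 5.6).

**(F3)** Decreasing the covariance of a centred Gaussian vector, in the positive semidefinite order, does not decrease the probability of a symmetric convex set (Anderson, 1955).

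**(F4)** Let $U$ be any centred Gaussian vector on a finite set of sites with $\operatorname{var}(U_t-U_s)=2\delta(t-s)$. On that set, the storm intensity $\mu$ is the image of $e^{-y}dy\otimes\mathbb P$ under $\phi(t)=y+U_t-\operatorname{var}(U_t)/2$ (Kabluchko et al., 2009).

### A.2 Bounds for the Gaussian field

For a finitely supported function $\psi$ on $\mathbb Z^2$, define the seminorm
$$
[\psi]^2=\sum_{k\in\{1,2,4,\dots\}}k^{-2-\alpha}\sum_{j=1}^2\|D_{k,j}\psi\|_2^2 .
$$
For finite $F\subset\mathbb Z^2\setminus\{0\}$, let $\Sigma_F$ be the covariance matrix of $W|_F$, and put
$$
\|h\|_F^2=h^\top\Sigma_F^{-1}h=\sup_{\lambda\ne0}\frac{(\sum_F\lambda_sh_s)^2}{\operatorname{var}(\sum_F\lambda_sW_s)} .
$$

**Lemma 1.** *There is $\varsigma>0$ such that the following hold.*

*(a) For finitely supported $\lambda$ with $\sum\lambda_s=0$, $\operatorname{var}(\sum\lambda_sW_s)\ge\varsigma^2\sum\lambda_s^2$. In particular $\Sigma_F\ge\varsigma^2I$ and $\sigma_*\ge\varsigma$.*

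*(b) Let $L\ge1$ be any integer. On a finite subset of a translate of $L\mathbb Z^2$, the storms can be realized as $\phi_i(t)=z_i(t)+\varsigma L^{\alpha/2}\xi_{i,t}$. Here $\{z_i\}$ is a Poisson process, and the $\xi_{i,t}$ are i.i.d. standard normal and independent of it.*

*(c) The covariance operator of $(D_{k,j}W(s))_{s\in\mathbb Z^2}$ has norm at most $Ck^{2+\alpha}$.*

*(d) For finitely supported $\psi$, $\|\psi-\psi(0)\|_F\le C[\psi]$, with $C$ independent of $F$.*

*Proof.* The field $W$ on $\mathbb R^2$ has spectral density proportional to $|\omega|^{-2-\alpha}$. Folding this density onto the torus gives, for $\lambda$ as in (a),
$$
\operatorname{var}\Big(\sum\lambda_sW_s\Big)=\int_{[-\pi,\pi]^2}|\hat\lambda(\omega)|^2g(\omega)\,d\omega,\qquad a|\omega|^{-2-\alpha}\le g(\omega)\le C|\omega|^{-2-\alpha}.
$$
Part (a) follows with $\varsigma^2=4\pi^2\inf g$.

Let $W'$ have stationary increments and spectral density $g-\inf g$, and let $\xi$ be independent white noise. Then $W'+\varsigma\xi$ has the same variogram as $W$ on $\mathbb Z^2$. Self-similarity and (F4) give (b).

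The field in (c) has spectral density $16\sin^4(k\omega_j/2)g(\omega)\le Ck^{2+\alpha}$, which proves (c).

For (d), extend $\lambda$ from $F$ by $\lambda_0=-\sum_F\lambda_s$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\|\psi-\psi(0)\|_F^2\le C\int|\omega|^{2+\alpha}|\hat\psi(\omega)|^2d\omega .
$$
For each $\omega\ne0$ there is a dyadic $k$ with $k|\omega|_\infty\in(\pi/2,\pi]$. For this $k$ we have $|\omega|^{2+\alpha}\le Ck^{-2-\alpha}\sum_j\sin^4(k\omega_j/2)$. Hence the integral is at most $C[\psi]^2$. ∎

### A.3 The estimator and the selection of a foreign storm

By max-stability, a null field is obtained from $H_1$ when $X^{(1)}$ is replaced by an independent copy $\tilde X^{(0)}$ of $X^{(0)}$. This gives the coupling
$$
\max\{(1-\varepsilon_n)X^{(0)},\varepsilon_n\tilde X^{(0)}\}\quad\text{and}\quad\max\{(1-\varepsilon_n)X^{(0)},\varepsilon_nX^{(1)}\}. \tag{3}
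$$
These two fields differ at a given site with probability at most $2\varepsilon_n$.

**Lemma 2.** *Under $H_0$, and also under Assumption 1, $|\hat c-c|+|\hat\alpha-\alpha|=O_P(1/\log N)$. Consequently $|\hat\tau_k-\tau_k|\le1/\ell$ w.h.p. for $k=1,2$, and*
$$
\Delta_n:=\max_{0<|h|\le2e^{\ell^2}}|\hat\delta(h)/\delta(h)-1|=O_P(\ell^2/\log N).
$$

*Proof.* Under $H_0$, $\mathbb E\hat p_k=\exp\{-2\Phi(\sqrt{ck^\alpha/2})\}$. Adding a storm $\phi$ changes $\hat p_k$ by at most $CN^{-1}\#\{t\in\Lambda:\phi(t)>0\}$. The Poincaré inequality gives
$$
\operatorname{var}\hat p_k\le CN^{-2}\sum_{t,t'\in\Lambda}\gamma(t-t')\le C/N .
$$
By (3), contamination changes $\hat p_k$ by $O_P(\varepsilon_n)$. The estimator is a smooth function of $(\hat p_1,\hat p_2)$ near the null mean, and the claims follow. ∎

**Lemma 3.** *Assume $H_1$ and $\sum_h\gamma_1(h)<\infty$. Let $\mathcal A\subset\Lambda$ have at least $aN$ sites, and suppose that $N\varepsilon_ne^{-v_n}\to\infty$. For $t\in\mathcal A$, let $\mathcal G_t\subset\{\phi(t)\ge v_n\}$ satisfy $\mu_1(\mathcal G_t)\ge ae^{-v_n}$.*

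*Then w.h.p. there are a site $t\in\mathcal A$ and a storm $\phi\in\mathcal G_t$ such that*
$$
\phi\le\log X\le\max(\phi,\log X'),
$$
*where $X'$ is independent of $(t,\phi)$ and has unit Fréchet margins.*

*Proof.* Let $R(\phi)=\#\{t\in\mathcal A:\phi\in\mathcal G_t\}$ and $\mathcal G=\bigcup_t\mathcal G_t$. Then
$$
\int R\,d\mu_1\ge aNe^{-v_n},\qquad \int R^2d\mu_1\le e^{-v_n}\sum_{t,t'\in\Lambda}\gamma_1(t-t')\le CNe^{-v_n}.
$$
By Cauchy–Schwarz, $\varepsilon_n\mu_1(\mathcal G)\ge aN\varepsilon_ne^{-v_n}\to\infty$. So w.h.p. some foreign storm lies in $\mathcal G$.

Give these storms independent uniform marks. Let $\phi$ be the one with the smallest mark, and let $t$ be the first site with $\phi\in\mathcal G_t$. Given $\phi$ and its mark, the remaining storms form a Poisson process with intensity at most $(1-\varepsilon_n)\mu+\varepsilon_n\mu_1$. Add independent storms to restore this intensity, and let $\log X'$ be the maximum of the resulting process. ∎

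## Appendix B. Proofs in Section 3

Call a function $x$ *regular at $t$* if $A(x,t)\le\ell$ and $|Q_k(x,t)-\tau_k|\le1/\ell$ for $k=1,2$. Adding a constant to $x$ does not affect regularity.

**Lemma 4.** *Let $\mathcal S$ be a finite set of sites whose segments are disjoint and lie at distance at least $L/2$ from the origin. Then*
$$
\mathbb P(G\text{ is irregular at every }t\in\mathcal S)\le e^{-a\ell^2|\mathcal S|}.
$$

*Proof.* Put
$$
\Xi_t=A(G,t)+\sqrt{2b+1}\sum_{k=1}^2|Q_k(G,t)-\tau_k| .
$$
Since $\sqrt{2b+1}\ge\ell^2$, irregularity at $t$ implies $\Xi_t>\ell$. The variable $\Xi_t$ is a 3-Lipschitz function of the vector of second differences that it uses.

We first bound $\mathbb E\Xi_t$. Since $|D_{k,1}\delta(s)|\le C|s|^{\alpha-2}$, the mean of that vector has norm at most $C\sqrt b\,L^{\alpha-2}\to0$. For the centred field, $\mathbb EA(W,t)\le C\sqrt{\log b}$. Also $\mathbb EQ_k(W,t)^2=\tau_k^2$, and Lemma 1(c) gives $\operatorname{var}(Q_k(W,t)^2)\le C/b$. Thus $\mathbb E|Q_k(W,t)-\tau_k|\le C/\sqrt b$, and therefore $\mathbb E\Xi_t\le\ell/2$.

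The sum $\sum_{t\in\mathcal S}\Xi_t$ is a $3|\mathcal S|^{1/2}$-Lipschitz function of a Gaussian vector whose covariance operator is bounded, by Lemma 1(c). Apply (F2) with $x=|\mathcal S|\ell/2$. ∎

### B.1 Proof of Theorem 1

**Part 1: ratios.** Apply Lemma 1(b) with spacing one. Given $\{z_i\}$, the variables $\log X_t$, $t\in\Lambda$, are independent and have no atoms. Every nontrivial linear relation among them therefore has probability zero, and the ratio test almost surely does not reject.

**Part 2: peaks.** Let $\phi^*$ be the highest storm at $t$. By the Mecke formula and (1),
$$
\mathbb P(\phi^*-\phi^*(t)\in E)=\int e^{-y}\exp(-e^{-y})\,dy\ \mathbb P(G(\cdot-t)\in E)=\mathbb P(G(\cdot-t)\in E).
$$
We have $\log X\ge\phi^*$, with equality at $t$. Hence $Z_t(\nu)$ is bounded above by a $N(d(\nu),\sigma^2(\nu))$ variable.

The double sum in the formula for $\sigma^2(\nu)$ is at most $2d(\nu)$. So, for all $\nu\in\mathcal N_n$,
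$$
|\hat d-d|\le\Delta_nd,\qquad|\hat\sigma^2-\sigma^2|\le4\Delta_nd .
$$
Replacing $\sigma$ by $\hat\sigma$ thus lowers the right side of (2) by at most
$$
6\sqrt{\Delta_nd\log N}\le d/2+18\Delta_n\log N=d/2+O_P(\ell^2).
$$
Also $2\hat d\ge3d/2$ w.h.p., and $\sigma\ge\sigma_*>0$. Therefore w.h.p., for all $\nu\in\mathcal N_n$ at once, the right side of (2) is at least
$$
d(\nu)+\big(1+1/(2\ell)\big)\sigma(\nu)\sqrt{2\log N}.
$$
Each $Z_t(\nu)$ exceeds this value with probability at most $N^{-1-1/\ell}$. There are at most $N\exp(C\ell^3)$ pairs $(t,\nu)$, and $\log N=e^\ell$. The union bound therefore tends to zero.

**Part 3: texture.** We work on the event $|\hat\tau_k-\tau_k|\le1/\ell$, $k=1,2$. Put $\kappa=\ell(b+2)(b+3)$. We claim that a flagged site $t$ has at least one of two properties:

- **(I)** Some storm reaches level $2\ell$ on $S_t$ and is irregular at $t$.
- **(II)** $\log X_t\ge2\ell$, and the two highest storms at $t$ differ there by at most $\kappa$.

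Suppose that (I) fails. If a single storm were highest at all sites $t+i\mathbf e_1$ with $|i|\le b+2$, it would be regular at $t$ and would have the same $Q_1,Q_2$ as $\log X$. This contradicts the flag.

Hence some storm $\phi$, different from the highest one at $t$, is highest at a site $t+i_0\mathbf e_1$ with $|i_0|\le b+2$. It reaches level $2\ell$ there, so it is regular at $t$. Consider
$$
f(i)=\log X_{t+i\mathbf e_1}-\phi(t+i\mathbf e_1).
$$
This function is nonnegative and vanishes at $i_0$. Its second differences are at most $2\ell$ in absolute value for $|i|\le b+2$. It follows that $f(i_0\pm1)\le2\ell$, and by induction that $f(i_0\pm j)\le\ell j(j+1)$ as we move towards $0$. So $f(0)\le\kappa$, which is (II).

Fix a translate $\mathcal T$ of $L\{1,\dots,q\}^2$. We bound the number of its sites that have each property. Note that $M\le3e^\ell$.

*Property (I).* Let $Y(\phi)$ count the sites of $\mathcal T$ at which $\phi$ causes (I). If $Y(\phi)>0$, then $\phi(s)\ge2\ell$ at one of the $M(2b+7)$ sites $s$ of the segments. Use (1) at such a site $s$. All segments but one are at distance at least $L/2$ from $s$. Expanding $e^{3Y}$ over subsets of these segments and applying Lemma 4, we get
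$$
\int(e^{3Y}-1)\,d\mu\le M(2b+7)\,e^{-2\ell}\,e^3\big(1+e^{3-a\ell^2}\big)^M\to0 .
$$
By (F1) and Markov's inequality, at least $M/3$ sites have property (I) with probability at most $2e^{-M}$.

*Property (II).* This property depends only on the storms restricted to $\mathcal T$, so we may use the representation in Lemma 1(b). Put $s_L=\varsigma L^{\alpha/2}$ and $R=\sqrt{2\log M}$. We split (II) according to whether the highest storm at $t$ has $\xi_{i,t}>R$ or $\xi_{i,t}\le R$.

For the first case, let $Y$ count the sites $t\in\mathcal T$ at which a given storm has $\phi(t)\ge2\ell$ and $\xi_t>R$. The event $\{\phi(t)\ge2\ell\}$ does not involve the variables $\xi_{t'}$ with $t'\ne t$, and $1-\Phi(R)\le1/M$. Thus the integral of $e^{3Y}-1$ against the intensity is at most
$$
Me^{-2\ell}e^3(1+e^3/M)^M\to0 .
$$
So the first case occurs at $M/3$ or more sites with probability at most $2e^{-M}$.

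For the second case we condition on $\{z_i\}$, which makes the sites independent. The next step is an anti-concentration bound in the spirit of Chernozhukov et al. (2015). The normal hazard rate is at most $R+1$ on $(-\infty,R]$. Hence, for every real $x$,
$$
\mathbb P(x<\xi\le x+\kappa/s_L,\ \xi\le R)\le(R+1)(\kappa/s_L)\,\mathbb P(\xi>x).
$$
Apply this to $\xi_{i,t}$, conditionally on the other storms, with $x$ the value at which storm $i$ becomes highest at $t$. Then sum over $i$. The conditional probabilities of being highest add up to one, so the second case has conditional probability at most
$$
p=(R+1)\kappa/s_L .
$$
Now $p\to0$, because $L$ grows faster than every power of $\ell$. The second case therefore occurs at $M/3$ or more sites with probability at most $2^Mp^{M/3}\le e^{-M}$.

Altogether, every site of $\mathcal T$ satisfies (I) or (II) with probability at most $5e^{-M}\le5N^{-2}$. There are at most $N$ translates, which completes the proof. ∎

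### B.2 Proof of Theorem 2

In all four cases $\gamma_1$ is summable. We apply Lemma 3, with $\mathcal A$ a set of sites at distance at least $n/4$ from the boundary of $\Lambda$. The estimators are controlled by Lemma 2.

**(a)** The foreign storms are $y+\log w(\cdot-s)$, with intensity $e^{-y}dy$ for each $s\in\mathbb Z^2$. Choose $s_1\ne s_2$ with positive weights. Put $h=s_2-s_1$ and $v_n=\frac12\log(N\varepsilon_n)$.

Let $\mathcal G_t$ consist of the storms with $s=t-s_1$ and $\phi(t)\ge v_n$. Then $\mu_1(\mathcal G_t)=w(s_1)e^{-v_n}$. The selected storm tends to infinity at $t$ and $t+h$, while $X'$ is $O_P(1)$ there. So w.h.p. $X_{t+h}/X_t=w(s_2)/w(s_1)$. Applying this to two disjoint sets $\mathcal A$ shows that the ratio test rejects w.h.p.

**(b)** Each foreign storm is finite at exactly one site. Put $v_n=(1+\eta)\sigma_*\sqrt{2\log N}-\ell$ and $\mathcal G_t=\{\phi(t)\ge v_n\}$. Fix $\nu$ with rational weights and $\sigma(\nu)<(1+\eta/2)\sigma_*$. For large $n$ it belongs to $\mathcal N_n$.

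At the selected site, $Z_t(\nu)\ge v_n-O_P(1)$. The right side of (2) is $(\sigma(\nu)+o_P(1))\sqrt{2\log N}$. So the peak test rejects w.h.p.

**(c)** Put $u=C_*(\log N)^{\beta/(2\beta-\alpha)}$, $v_n=u/2$ and $r=\lceil(u/a_1)^{1/\beta}\rceil$. Let
$$
\mathcal G_t=\{\phi(t)\ge v_n,\ \phi(t+r\mathbf e_1)\le0\}.
$$
Then $\mu_1(\mathcal G_t)\ge e^{-v_n}-\gamma_1(r\mathbf e_1)\ge e^{-v_n}/2$.

The point mass $\nu$ at $r\mathbf e_1$ belongs to $\mathcal N_n$, and at the selected site $Z_t(\nu)\ge u/2-O_P(1)$. We have $\delta(r\mathbf e_1)\le C_2u^{\alpha/\beta}$, where $C_2$ depends only on $c,\alpha,a_1,\beta$. So w.h.p. the right side of (2) is at most
$$
3C_2u^{\alpha/\beta}+3\sqrt{C_2u^{\alpha/\beta}\log N}=o(u)+3\sqrt{C_2}\,C_*^{-1+\alpha/(2\beta)}\,u .
$$
This is below $u/4$ if $C_*$ is large enough, and the peak test rejects w.h.p.

**(d)** We may assume $\beta/2+\eta<1$. Put $u=(\log N)^{\beta/2+\eta}$, $v_n=u/2$ and $\mathcal T_t=t+L\{1,\dots,q\}^2$. Let $\mathcal G_t$ consist of the storms with the following properties:

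- $\phi(t)\ge v_n$;
- $\phi$ is regular at every site of $\mathcal T_t$, relative to the contaminant's textures $\tau_k^{(1)}$;
- $\phi\ge\phi(t)-u/4$ on all segments of $\mathcal T_t$.

Apply (1) at $t$. By Lemma 4 for $G^{(1)}$, the second property fails with probability at most $Me^{-a\ell^2}\to0$. On the segments, $\delta_1(\cdot-t)\le C(qL)^\beta=o(u)$. So the third property fails with probability at most $M(2b+7)e^{-u}\to0$, by the Gaussian tail bound. Hence $\mu_1(\mathcal G_t)\ge e^{-v_n}/2$.

The selected storm is at least $u/4>2\ell$ on all the segments. The field $\log X'$ exceeds $2\ell$ somewhere on them with probability at most $M(2b+7)e^{-2\ell}\to0$. So w.h.p. $\log X=\phi$ on all the segments. Since $\tau_k^{(1)}\ne\tau_k$ for some $k$, every site of $\mathcal T_t$ is flagged, and the texture test rejects. ∎

## Appendix C. Proofs in Section 4

### C.1 Reduction to a single storm

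Write $x_+=\max(x,0)$, applied pointwise to functions.

**Lemma 5.** *Let $K\ge1$, $p\ge0$ and $y_n>0$. Suppose that*
$$
\mathbb P\big((y+G^{(1)})_+\in E\big)\le K\,\mathbb P\big((y+G)_+\in E\big)+p \tag{4}
$$
*for every $0<y\le y_n$ and every Borel set $E$ that depends on finitely many sites. Then*
$$
\mathrm{TV}_n\le\frac2N+2\varepsilon_nN\log N\,(p+e^{-y_n})+\varepsilon_n\sqrt{2KN\log N}.
$$

*Proof.* Put $\lambda=\log(2\log N)$. Under either hypothesis, $\log X>-\lambda$ throughout $\Lambda$ with probability at least $1-1/N$. On that event the data are a fixed function of the nonzero *clipped storms* $(\phi+\lambda)_+|_\Lambda$. It therefore suffices to compare the two Poisson processes of clipped storms.

Let $\bar\mu$ and $\bar\mu_1$ be the images of $\mu$ and $\mu_1$ on the nonzero clipped storms. Each has mass at most $Ne^\lambda=2N\log N$. Split a set $E$ of clipped storms into the sets $E_t$ on which $t$ is the first positive site in a fixed ordering. By (1),
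$$
\bar\mu_1(E_t)=e^\lambda\int_0^\infty e^{-y}\,\mathbb P\big((y+G^{(1)}(\cdot-t))_+|_\Lambda\in E_t\big)\,dy,
$$
and the same formula holds for $\bar\mu$ with $G$. Summing (4) over $t$ gives
$$
\bar\mu_1(E)\le K\bar\mu(E)+p',\qquad p'=2N\log N\,(p+e^{-y_n}).
$$
By the Hahn decomposition, $\bar\mu_1=w\bar\mu+\mu''$, where $0\le w\le K$ and $\mu''$ is a measure of mass at most $p'$.

Deleting the points with intensity $\varepsilon_n\mu''$ costs at most $\varepsilon_np'$ in total variation. The remaining intensity is $(1-\varepsilon_n+\varepsilon_nw)\bar\mu$. By (F1), its divergence from the null process is at most
$$
\varepsilon_n^2\int(w-1)^2d\bar\mu\le\varepsilon_n^2(K+1)\,2N\log N .
$$
Pinsker's inequality completes the proof. ∎

**Remark.** In Example 3, $\bar\mu_1$ has mass $2\log N$. Taking $w=0$ gives $\mathrm{TV}_n\le2/N+2\varepsilon_n\log N+\varepsilon_n\sqrt{N\log N}$.

### C.2 Imitation of a foreign storm by a null storm

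Since $\mathbb P(|W_s|>A_0+\delta(s))\le2e^{-A_0/2-\delta(s)/4}$, we can fix $A_0$ such that
$$
\mathbb P\big(|W_s|\le A_0+\delta(s)\text{ for all }s\big)\ge1/2 .
$$
The next lemma is a conditional form of the classical Cameron–Martin lower bound for shifted symmetric sets.

**Lemma 6.** *Let $B$ be empty or of the form $\{s:0<|s|_\infty\le k\}$. Let $F\supset B$ be a finite subset of $\mathbb Z^2\setminus\{0\}$. Suppose that $h\in\mathbb R^F$ satisfies $h\le-y-A_0$ on $F\setminus B$.*

*On the event $\{G\le-y\text{ on }F\setminus B\}$, the sub-probability density of $G|_B$ at the point $(h-\delta)|_B$ is at least*
$$
\tfrac12\,C^{-|B|}\exp(-\|h\|_F^2/2).
$$
*For empty $B$, this is a bound on the probability of the event.*

*Proof.* Let $f$ be the density of $W|_F$, and let
$$
\mathcal K=\{x\in\mathbb R^{F\setminus B}:|x_s|\le A_0+\delta(s)\text{ for all }s\}.
$$
If $(W-h)|_{F\setminus B}\in\mathcal K$, then $G\le-y$ on $F\setminus B$. The set $\mathcal K$ is symmetric, and $f(h+x)+f(h-x)\ge2e^{-\|h\|_F^2/2}f(x)$. So the density in question is at least
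$$
\int_{\mathcal K}f\big(h+(0,x)\big)\,dx\ \ge\ e^{-\|h\|_F^2/2}\,f_B(0)\ \mathbb P\big(W|_{F\setminus B}\in\mathcal K\ \big|\ W|_B=0\big),
$$
where $f_B$ is the density of $W|_B$. By (F3), the conditional probability is at least $1/2$.

Order $B$ so that each site is adjacent to the origin or to an earlier site. The successive conditional variances are then at most $2c$. Hence $f_B(0)\ge(4\pi c)^{-|B|/2}$. ∎

Now let the contaminant be $\mathrm{BR}(c_1,\beta)$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one on $[-1,1]^2$ and vanishes outside $(-2,2)^2$. For an integer $r\ge2$, put
$$
\chi_r(s)=\chi(s/r),\qquad V=r^{\max(2,\,2\beta-\alpha)} .
$$

**Lemma 7.** *With $C$ independent of $r$,*
$$
[\chi_r]^2\le Cr^{-\alpha},\qquad [\chi_{2r}\delta]^2+[\chi_{2r}\delta_1]^2\le CV,\qquad 
\mathbb P\big([\chi_{2r}W^{(1)}]^2>CV\big)\le e^{-r^\beta}.
$$

*Proof.* For any $\psi$, the scales $k>r$ contribute at most $Cr^{-2-\alpha}\|\psi\|_2^2$ to $[\psi]^2$. For $k\le r$, all the second differences below are supported in $|s|\le Cr$.

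For $k\le r$ we have $\|D_{k,j}\chi_r\|_2^2\le Cr^2(k/r)^4$. Summing over dyadic $k$ gives the first bound.

For the second bound, put $\beta'=\max(\beta,1+\alpha/2)\in(1,2)$, so that $V=r^{2\beta'-\alpha}$. Both $\psi=\chi_{2r}\delta$ and $\psi=\chi_{2r}\delta_1$ satisfy
$$
|D_{k,j}\psi(s)|\le Ck^2(k+|s|)^{\beta'-2}.
$$
This follows from the size of $\psi$ when $|s|<2k$, and from its second derivatives otherwise. Thus $\|D_{k,j}\psi\|_2^2\le Ck^4r^{2\beta'-2}$ for $k\le r$, and $\|\psi\|_2^2\le Cr^{2+2\beta'}$. Summing gives $[\psi]^2\le CV$.

For the third bound, abbreviate $\chi_{2r}$ to $\chi$ and $W^{(1)}$ to $U$. Let the subscripts $\pm$ denote shifts by $\pm k\mathbf e_j$. Then
$$
D_{k,j}(\chi U)=\chi D_{k,j}U+(\chi_+-\chi)(U_+-U)+(\chi_--\chi)(U_--U)+U\,D_{k,j}\chi .
$$
For $k\le r$, the last three terms have expected squared norm at most
$$
Cr^2\{(k/r)^2k^\beta+(k/r)^4r^\beta\}\le Ck^{2+\beta}.
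$$
The first term has expected squared norm at most $Cr^2k^\beta$. By Lemma 1(c) for $W^{(1)}$, its covariance operator has norm at most $Ck^{2+\beta}$. Also $\mathbb E\|\chi U\|_2^2\le Cr^{2+\beta}$.

Now $[\chi U]$ is the Euclidean norm of the Gaussian vector $(k^{-1-\alpha/2}D_{k,j}(\chi U))_{k,j}$. With sums over dyadic $k$, its expected squared norm is at most
$$
C\sum_{k\le r}r^2k^{\beta-2-\alpha}+Cr^{\beta-\alpha}\le Cr^2 .
$$
The norm of its covariance operator is at most the sum of the norms of the diagonal blocks, and hence at most
$$
C\sum_{k\le r}k^{\beta-\alpha}+Cr^{\beta-\alpha}\le Cr^{\max(2-\beta,\,\beta-\alpha)}=CVr^{-\beta}.
$$
The claim follows from (F2). ∎

### C.3 Proof of Theorem 3

**(a)** The coupling (3) gives $\mathrm{TV}_n\le2N\varepsilon_n$.

**(b)** Let $\zeta$ be the element of smallest norm in the closed convex hull of $\{W_s:s\ne0\}$ in $L^2$. Then $\operatorname{var}\zeta=\sigma_*^2$, and $\operatorname{cov}(W_s,\zeta)\ge\sigma_*^2$ for all $s\ne0$. The function
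$$
h_s=-(y+A_0)\operatorname{cov}(W_s,\zeta)/\sigma_*^2
$$
therefore satisfies $h_s\le-y-A_0$. By Cauchy–Schwarz, $\|h\|_F\le(y+A_0)/\sigma_*$.

For an i.i.d. contaminant, $(y+G^{(1)})_+$ equals $y$ at the origin and zero elsewhere. By Lemma 6 with $B$ empty, $(y+G)_+$ has the same values on $F\cup\{0\}$ with probability at least $\frac12\exp\{-(y+A_0)^2/(2\sigma_*^2)\}$. So (4) holds with $p=0$ and
$$
K=2\exp\{(y_n+A_0)^2/(2\sigma_*^2)\}.
$$

Take $y_n=(1-\eta)\sigma_*\sqrt{2\log N}+2\ell$. Then
$$
\varepsilon_nN\log N\,e^{-y_n}\le e^{-\ell},\qquad \varepsilon_n^2KN\log N\le N^{(1-\eta)^2-1+o(1)}.
$$
Lemma 5 gives $\mathrm{TV}_n\to0$.

**(c)** Put $a_0=\min(1,c_1/32)$ and $y_n=a_0r^\beta$, with $r$ chosen below. Fix $0<y\le y_n$. Let $\mathcal E$ be the event that
$$
G^{(1)}_s\le-y\ \text{ for all }|s|_\infty>r,\qquad\text{and}\qquad[\chi_{2r}W^{(1)}]^2\le CV .
$$
For $|s|_\infty>r$ we have $y\le\delta_1(s)/2$, so $\mathbb P(G_s^{(1)}>-y)\le e^{-\delta_1(s)/16}$. Together with Lemma 7, this gives $\mathbb P(\mathcal E^c)\le Ce^{-y_n}$.

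Let $B=\{s:0<|s|_\infty\le2r\}$. Let $F\supset B$ be a finite subset of $\mathbb Z^2\setminus\{0\}$ such that the set $E$ in (4) depends only on $F\cup\{0\}$. Define
$$
\Theta=y+A_0+\max_{|s|_\infty\le4r}\delta(s),\qquad 
h=\chi_{2r}(G^{(1)}+\delta)-\Theta(1-\chi_r).
$$
On $\mathcal E$, the function $h$ has three properties.

1. On $B$, $h-\delta$ equals $\tilde G:=G^{(1)}-\Theta(1-\chi_r)$. Moreover $(y+\tilde G)_+=(y+G^{(1)})_+$, because $\tilde G$ and $G^{(1)}$ differ only where both are at most $-y$.
2. On $F\setminus B$, $h\le\chi_{2r}\delta-\Theta\le-y-A_0$.
3. $\|h\|_F^2\le CV$.

To see the third property, write $h=\psi-\psi(0)$ with $\psi=\chi_{2r}(W^{(1)}-\delta_1+\delta)+\Theta\chi_r$. Then apply Lemma 1(d), Lemma 7 and
$$
\Theta^2r^{-\alpha}\le C(r^{2\beta-\alpha}+r^\alpha)\le CV .
$$

Let $\mathcal X\subset\mathbb R^B$ be the compact set of all vectors $(h-\delta)|_B$, where $h\in\mathbb R^F$ has properties 2 and 3. For $x\in\mathbb R^B$, let $\Psi(x)$ be the function equal to $y$ at the origin, to $(y+x)_+$ on $B$, and to zero on $F\setminus B$.

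On $\mathcal E$ we have $\tilde G|_B\in\mathcal X$, and $(y+G^{(1)})_+=\Psi(\tilde G|_B)$ on $F\cup\{0\}$. The vector $\tilde G|_B$ is a deterministic translate of $W^{(1)}|_B$. By Lemma 1(a), its density is at most $C^{|B|}$. Hence
$$
\mathbb P\big((y+G^{(1)})_+\in E,\ \mathcal E\big)\le C^{|B|}\operatorname{Leb}\big(\mathcal X\cap\Psi^{-1}E\big).
$$

On the event $\{G\le-y\text{ on }F\setminus B\}$ we have $(y+G)_+=\Psi(G|_B)$ on $F\cup\{0\}$. Lemma 6 therefore gives
$$
\mathbb P\big((y+G)_+\in E\big)\ge\tfrac12C^{-|B|}e^{-CV}\operatorname{Leb}\big(\mathcal X\cap\Psi^{-1}E\big).
$$
Since $|B|\le CV$, inequality (4) holds with $K=e^{C_3V}$ and $p=Ce^{-y_n}$. The constant $C_3$ does not depend on $r$, $y$ or $F$.

Take the largest $r$ for which $C_3V\le\frac12\log N$. Then $K\le N^{1/2}$ and $y_n\asymp(\log N)^\rho$. Choose $a_*$ so that $a_*(\log N)^\rho\le y_n/2$ for large $n$. Then $N\varepsilon_n\le e^{y_n/2}$, and Lemma 5 yields
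$$
\mathrm{TV}_n\le\frac2N+Ce^{-y_n/2}\log N+Ce^{y_n/2}N^{-1/4}\sqrt{\log N}.
$$
This tends to zero because $0<\rho<1$. ∎

### C.4 Proof of Theorem 4

Use the coupling (3). The two exceedance indicators at $t$ can differ only if $\varepsilon_n\tilde X^{(0)}_t>a_m$ or $\varepsilon_nX_t^{(1)}>a_m$. This has probability at most $2\varepsilon_n/a_m\le4\varepsilon_n/m$. So the expected number of differing indicators is at most $4N\varepsilon_n/m$.

Summing geometric series gives
$$
|\psi_h(j)|\le C\prod_{i=1}^2\big(1+\min(|h_i|,\,n-|h_i|)\big)^{-1}.
$$
Hence $\sum_h|\psi_h(j)|\le C(\log N)^2$, uniformly in $j$. Since $|I_t|\le1$, changing one indicator changes each $J(j)$ by at most $C(m/N)(\log N)^2$. Therefore
$$
\mathbb E|T_n-T_n'|\le\sqrt{\frac Nm}\cdot\frac{4N\varepsilon_n}m\cdot C\,\frac mN(\log N)^2=C\varepsilon_n\sqrt{\frac Nm}\,(\log N)^2 . \qquad ∎
$$
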